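# Full Nesterov-Todd Steps with and without Extrapolation: Sharp High-Accuracy Bounds for Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible full Nesterov-Todd (NT) step method of Zangiabadi, Gu and Roos solves a problem with $N$ second-order cones in $2\sqrt N\log(N\mu^0/\varepsilon)$ iterations. We determine how far the coefficient of $\log(1/\varepsilon)$ can be lowered.

For each $N\ge2$ we give one problem on which NT-steps of length at most one, started on the central path, need at least $\frac12\sqrt N\log((N-1)\mu^0/\varepsilon)$ iterations. This holds for every $\varepsilon$ and every choice of barrier parameters.

If the method may extrapolate from $p+1$ earlier iterates, with $p$ fixed, the worst-case number of barrier updates per digit has order exactly $N^{1/(p+1)}$. The lower bound concerns predictions that land in a fixed neighborhood of the central path and amplify the errors of their input by a bounded amount. The upper bound holds for the feasible and the infeasible start, without strict complementarity or nondegeneracy, up to an additive term that depends only on $p$ and the number $n$ of variables. With $p$ of order $\log N$, at most $42\log(\Delta/\varepsilon)+C(n)$ full NT-steps are needed, where $\Delta$ measures the initial gap and residuals. We do not claim that $C(n)$ is polynomial.

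## 1 Introduction

We consider the second-order conic optimization (SOCO) problem and its dual,

$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad(D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\}.$$

Here $\mathcal K\subseteq\mathbf R^n$ is a product of $N$ second-order cones and $A$ has full row rank.

Zangiabadi, Gu and Roos [1] gave two interior-point methods for this pair that take only full steps along the NT-direction [2]. The feasible one needs $2\sqrt N\log(N\mu^0/\varepsilon)$ iterations. The infeasible one, which extends [3], has a factor $36N$ in place of $2\sqrt N$. Later work extended the analysis to symmetric cones and improved the constants [4, 5]. The last question in [1] is whether dynamic updates of the barrier parameter can make full step methods efficient. We study this question at high accuracy, where the cost is governed by the coefficient of $\log(1/\varepsilon)$.

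The closest lower bounds known to us concern linear optimization (LO). Sonnevend, Stoer and Zhao [6] and Todd and Ye [7] obtained bounds of order $n^{1/3}$. Deza, Nematollahi and Terlaky [8] bent the central path by repeating redundant constraints, and Mut and Terlaky [9] used this to reach $n^{1/2-\epsilon}$ for a predictor-corrector method. Allamigeon et al. [10] obtained exponential bounds from data of very large size. All these bounds concern a limited range of accuracies. This is unavoidable in LO, where predictor-corrector methods end up converging quadratically [11].

Superlinear convergence carries over to semidefinite optimization under strict complementarity [12]. Without that assumption, first-order methods converge only linearly even for monotone complementarity problems [13], where higher-order methods restore superlinear convergence [14]. Recently Mohammad-Nezhad, Sampourmahani and Terlaky [15] obtained superlinear convergence for semidefinite problems without strict complementarity. Their method uses a problem-dependent reparametrization $\mu\mapsto\mu^\rho$ and a predictor of order at least $\rho$, and their analysis assumes a uniform regularity condition.

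The aim of this paper is to find the worst-case cost per digit when nothing is assumed about the optimal set. There are three main results.

1. Dynamic updates alone gain at most a factor of about four. On one fixed problem, NT-steps of length at most one, started on the central path, need $\frac12\sqrt N$ iterations per unit of $\log(1/\varepsilon)$. No neighborhood is imposed (Theorem 3.2).
2. For fixed $p$, predictions from $p+1$ points need $\Omega(N^{1/(p+1)})$ barrier updates per unit on a fixed problem. The predictions must stay near the central path and amplify errors by a bounded amount (Theorem 3.4).
3. This exponent is attained on every problem that satisfies the starting assumptions of Section 2.2, up to an additive term independent of the data and of $\varepsilon$. With $p$ of order $\log N$, the cost per digit is an absolute constant (Theorem 4.7).

Several ingredients are borrowed. Our examples repeat a constraint, as in [8], and use a chain of quadratic constraints of the kind familiar from error bounds [16]. Extrapolation along the barrier trajectory goes back to Fiacco and McCormick [17]. That algebraic degree limits the turning of the central path is the idea of [18]. What we add is a description of the path in a second-order cone. Outside a bounded number of windows, each block is close to a combination of three powers of $\mu$, with exponents in a fixed interval, and one fixed linear filter nearly annihilates all such combinations.

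Section 2 contains the preliminaries, Section 3 the lower bounds and Section 4 the algorithm with its analysis. Section 5 lists what remains open.

We use the notation of [1]. Thus $\circ$ is the Jordan product, $e$ its identity and $P(\cdot)$ the quadratic representation. Moreover, $\mathbf{tr}(x\circ s)=2x^Ts$ and $\|x\|_F^2=\mathbf{tr}(x^2)$. The interior of $\mathcal K$ is $\mathcal K_+$, and $\preceq$ is the order defined by $\mathcal K$. Blocks are written $x^j$ and iterates $x^{(k)}$.

## 2 Preliminaries

### 2.1 Coordinates and local norms

We write a block $x$ as $[u,u',\bar u]$, where $u=x_1+x_2$, $u'=x_1-x_2$ and $\bar u=(x_3;x_4;\ldots)$. Then $e=[1,1,0]$ and

$$\mathbf{tr}(x)=u+u',\qquad\mathbf{det}(x)=uu'-\|\bar u\|^2,\qquad\|x\|_F^2=u^2+u'^2+2\|\bar u\|^2.$$

If $x$ is invertible, then $x^{-1}=[u',u,-\bar u]/\mathbf{det}(x)$.

For $x\in\mathcal K_+$ the local norm is $\|g\|_x:=\|P(x)^{-1/2}g\|_F$. The first two derivatives of $\log\mathbf{det}$ at $x$ in the direction $g$ are $\mathbf{tr}(x^{-1}\circ g)$ and $-\|g\|_x^2$.

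**Lemma 2.1** *If $x\in\mathcal K_+$ and $-z\preceq g\preceq z$, then $\|g\|_x\le\mathbf{tr}(x^{-1}\circ z)$.*

**Proof:** After applying $P(x)^{-1/2}$ we may assume $x=e$. Then $\|z\|_F^2-\|g\|_F^2=\mathbf{tr}((z-g)\circ(z+g))\ge0$. Since $z\in\mathcal K$, also $\|z\|_F\le\mathbf{tr}(z)$. $\square$

### 2.2 The central path

We assume that the starting triple $(x^0,y^0,s^0)$ satisfies one of the following conditions.

**(F)** Both problems are strictly feasible and the triple is their $\mu^0$-center.

**(I)** $x^0=s^0=\zeta e$, $y^0=0$ and $\mu^0=\zeta^2$. Some optimal triple with zero duality gap satisfies $x^*+s^*\preceq\zeta e$.

In both cases there is an optimal triple with ${x^*}^Ts^*=0$ and

$${x^0}^Ts^*+{x^*}^Ts^0\le N\mu^0.\tag{1}$$

Under (F), equality holds because $x^0-x^*$ and $s^0-s^*$ are orthogonal.

Let $r_b^0=b-Ax^0$ and $r_c^0=c-A^Ty^0-s^0$. For $0<\mu\le\mu^0$ put $\nu=\mu/\mu^0$. We call a triple *$\mu$-feasible* if

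$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x,s\in\mathcal K_+.\tag{2}$$

Exactly one $\mu$-feasible triple satisfies $x\circ s=\mu e$ [1, Section 4.2]. It is the $\mu$-center $(x(\mu),y(\mu),s(\mu))$, and it depends smoothly on $\mu$. Under (F) the residuals vanish and we have the ordinary central path.

### 2.3 NT-steps and proximity

Let $w\in\mathcal K_+$ be the scaling point, defined by $P(w)s=x$. The NT-direction with target $\mu\in\mathbf R$ is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad\Delta x+P(w)\Delta s=\mu s^{-1}-x.\tag{3}$$

For $\mu>0$ put $v=P(w)^{1/2}s/\sqrt\mu$. The proximity measure is $\delta(x,s;\mu)=\frac12\|v-v^{-1}\|_F$. We need two facts from [1].

**(N1)** From a $\mu$-feasible triple with proximity $\delta\le1/\sqrt2$, the full NT-step with target $\mu$ gives a $\mu$-feasible triple with $x^Ts=N\mu$ and proximity at most $\delta^2$ [1, Lemmas 3.3 and 3.5].

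**(N2)** Let $0<\theta\le1/7$, and take a $\mu$-feasible triple with $x^Ts=N\mu$ and $\delta\le1/16$. The methods of [1] then reach a $(1-\theta)\mu$-feasible triple with proximity at most $1/2$. They use $O(1+\theta\sqrt N)$ full steps under (F) and $O(1+\theta N)$ under (I). We refer to these as *short steps*.

The last update in (N2) may be smaller than the one prescribed in [1], which is harmless. Under (F), Lemma 3.8 of [1] and (N1) apply to every update of size at most $1/(2\sqrt N)$. Under (I), condition (82) of [1] holds for every update of size at most $1/(9N)$, since its left-hand side is at most $(5/9)^2+\big(5/9+\sqrt{1/64+2/81}\big)^2<8/9$.

Define $\varphi(t)=t-1-\log t$ and

$$\tilde x=P(x(\mu))^{-1/2}x,\qquad\tilde s=P(s(\mu))^{-1/2}s.$$

**Lemma 2.2** *Let $(x,y,s)$ satisfy the equations in (2).*

*(i) If $x,s\in\mathcal K_+$ and $\delta=\delta(x,s;\mu)$, then $\sum\varphi(t)\le4\delta^2$, where $t$ runs through the eigenvalues of $\tilde x$ and $\tilde s$. If $\delta\le1/4$, each of them satisfies $|t-1|\le4\delta$.*

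*(ii) If $\|x-x(\mu)\|_{x(\mu)}$ and $\|s-s(\mu)\|_{s(\mu)}$ are at most $\epsilon<1$, then $x,s\in\mathcal K_+$ and $\delta(x,s;\mu)\le\epsilon/(1-\epsilon)$.*

**Proof:** For interior points we have

$$\mathbf{tr}(\tilde x\circ\tilde s)=\mathbf{tr}(v^2),\qquad\mathbf{tr}(\tilde x^{-1}\circ\tilde s^{-1})=\mathbf{tr}(v^{-2}),\qquad\mathbf{det}(\tilde x)\,\mathbf{det}(\tilde s)=\mathbf{det}(v^2).$$

The vectors $\tilde x-e$ and $\tilde s-e$ are orthogonal. Hence the sum in (i) equals $\mathbf{tr}(v^2)-2N-\log\mathbf{det}(v^2)$, which is the sum of $\varphi$ over the eigenvalues of $v^2$. Since $\varphi(t)\le\varphi(t)+\varphi(1/t)=t+1/t-2$, it is at most $4\delta^2$. If $\delta\le1/4$, then $\varphi(t)\le1/4<\varphi(2)$. On $(0,2]$ one has $\varphi(t)\ge(t-1)^2/4$, and (i) follows.

In (ii) the eigenvalues of $\tilde x$ and $\tilde s$ are at least $1-\epsilon$. So $\tilde x^{-1}$ and $\tilde s^{-1}$ lie within $\epsilon/(1-\epsilon)$ of $e$ in the norm $\|\cdot\|_F$. Now apply the Cauchy-Schwarz inequality to $4\delta^2=\mathbf{tr}\big((\tilde x-\tilde s^{-1})\circ(\tilde s-\tilde x^{-1})\big)$. $\square$

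## 3 Lower bounds

### 3.1 A family of problems

Let $N>p\ge1$. With variables $y_1,\ldots,y_{p+1}$ and the constant $y_0=1$, the problem $(D_{p,N})$ maximizes $-y_{p+1}/2$ subject to $s\in\mathcal K$, where

$$s^k=[y_{k-1},y_{k+1},y_k]\in\mathbf R^3\quad(1\le k\le p),\qquad s^j=(y_1;0)\in\mathbf R^2\quad(p<j\le N).$$

The constraints thus say that the nonnegative sequence $y$ satisfies $y_{k-1}y_{k+1}\ge y_k^2$, with $y_1\ge0$ repeated.

For strictly feasible $y$ put $q_k=\log(y_{k-1}y_{k+1}/y_k^2)>0$. Then $\log y_1,q_1,\ldots,q_p$ are coordinates on the strictly feasible set, and

$$\log y_k=k\log y_1+\sum_{i<k}(k-i)q_i.\tag{4}$$

**Lemma 3.1** *Let $M=2(N-p)$. The central path of $(D_{p,N})$ exists and is given by*

$$y_{p+1}(\mu)=\Big(p+\frac M{p+1}\Big)\mu,\qquad\frac1{1-e^{-q_k}}=(p+1-k)\Big(k+\frac M{p+1}\Big)\quad(1\le k\le p).$$

**Proof:** A point $y$ gives the $\mu$-center, with $x=\mu s^{-1}$, if and only if it is stationary for

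$$\frac{y_{p+1}}\mu-\sum_{k=1}^p\Big(\log(y_{k-1}y_{k+1})+\log(1-e^{-q_k})\Big)-M\log y_1.$$

By (4), differentiation with respect to $\log y_1$ gives $(p+1)y_{p+1}/\mu=p(p+1)+M$. Differentiation with respect to $q_k$ gives

$$(p+1-k)\frac{y_{p+1}}\mu=(p-k)(p+1-k)+\frac1{1-e^{-q_k}}.$$

These equations have the stated solution, and it has $q_k>0$. $\square$

In particular, the values $q_k^*$ on the central path do not depend on $\mu$. By (4) there are constants $\chi_k>0$, with $\chi_0=\chi_1=1$, such that

$$y_k(\mu)=\chi_k\,y_1(\mu)^k,\qquad y_1(\mu)^{p+1}\text{ is proportional to }\mu.\tag{5}$$

### 3.2 Dynamic updates without extrapolation

**Theorem 3.2** *Let $N\ge2$ and start at the $\mu^0$-center of $(D_{1,N})$ and its primal. Take NT-steps with arbitrary real targets and arbitrary step lengths $\alpha\in(0,1]$, common to $x$, $y$ and $s$. If all iterates are strictly feasible, then after $k$ steps*

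$$x^Ts>(N-1)\mu^0\big(1+1/\sqrt N\big)^{-2k}.$$

*Hence $x^Ts\le\varepsilon$ requires at least $\frac12\sqrt N\log\big((N-1)\mu^0/\varepsilon\big)$ steps.*

**Proof:** Write $x^1=[u,u',\bar u]$. The primal equations are $u'=1$ and $\bar u+\sum_{j\ge2}x_1^j=0$. For every $y$ they are satisfied by

$$x^1(y)=[y_2,1,-y_1],\qquad x^j(y)=\Big(\frac{y_1}{N-1};0\Big)\quad(j\ge2).$$

Put $g=y_2-y_1^2$ and $f=y_1^2/(N-1)$. For strictly feasible $y$ we have

$$x^1(y)=g\,(s^1)^{-1},\qquad x^j(y)=f\,(s^j)^{-1}\quad(j\ge2),\qquad x(y)^Ts=y_2.\tag{6}$$

The starting point has this form, with $f=g=\mu^0$.

We claim that NT-steps preserve the form $x=x(y)$. By (6), the scaling in the first block is $P(w^1)=gP(s^1)^{-1}$. Let $\Delta x$ and $\Delta s$ be the changes of $x(y)$ and $s$ caused by $\Delta y$. Differentiating (6) gives

$$\Delta x^1+P(w^1)\Delta s^1=(\nabla g^T\Delta y)\,(s^1)^{-1}.$$

The same holds in the other blocks with $f$ in place of $g$. So (3) is satisfied when

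$$\nabla g^T\Delta y=\mu-g,\qquad\nabla f^T\Delta y=\mu-f.$$

This system is solvable because $y_1>0$. Since (3) has only one solution, the claim follows.

Let $D=y_1^+-y_1$. As $f$ and $g$ are quadratic,

$$g^+=g+\alpha(\mu-g)-D^2,\qquad f^+=f+\alpha(\mu-f)+\frac{D^2}{N-1}.$$

Therefore

$$f^+-g^+=(1-\alpha)(f-g)+\frac N{N-1}D^2.\tag{7}$$

By induction, $f\ge g$ at all iterates. Strict feasibility gives $g^+>0$, so (7) implies $(y_1^+)^2>ND^2$. Hence $y_1^+>\sqrt N\,(y_1-y_1^+)$, that is, $y_1^+>y_1/(1+1/\sqrt N)$.

Initially $y_1^2=(N-1)\mu^0$, and always $x^Ts=y_2>y_1^2$. This gives the first assertion. The second follows from $\log(1+t)\le t$. $\square$

### 3.3 Predictions from $p+1$ points

We now let the method combine earlier points, with any weights and any spacing.

**Definition 3.3** *Fix $\bar\tau>0$ and $W\ge0$. For $0\le i\le p$ let $(x^{(i)},y^{(i)},s^{(i)})$ be strictly feasible, with $\delta_i=\delta(x^{(i)},s^{(i)};\mu_i)\le\bar\tau$. A strictly feasible triple $(\hat x,\hat y,\hat s)$ is a **prediction of order $p$** at $\hat\mu$ if $\delta(\hat x,\hat s;\hat\mu)\le\bar\tau$ and there are real $\lambda_i$ with*

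$$\hat y=\sum_i\lambda_iy^{(i)},\qquad\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|\,\delta_i\,\mu_i\le W\hat\mu.$$

The last condition limits the amplification of the centering errors. It is void when the given points are exact centers.

**Theorem 3.4** *There is a constant $K=K(p,\bar\tau,W)$ such that every prediction of order $p$ for $(D_{p,N})$ satisfies*

$$\hat\mu\ge\big(1-KN^{-1/(p+1)}\big)\min_i\mu_i.$$

*Consequently, for $N\ge(2K)^{p+1}$, a method that lowers the barrier parameter only by such predictions needs at least $\frac1{2K}N^{1/(p+1)}\log(\mu^0/\mu)$ of them to get from $\mu^0$ to $\mu$, even if centering is free.*

**Proof:** All $O$-constants depend only on $p$, $\bar\tau$ and $W$. By enlarging $K$ we may assume that $N$ is large. We may also assume $\hat\mu\le\min_i\mu_i$.

Consider a strictly feasible triple with $\delta=\delta(x,s;\mu)\le\bar\tau$. By Lemma 2.2(i),

$$e^{-O(\delta)}s(\mu)\preceq s\preceq e^{O(\delta)}s(\mu).$$

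So $y_{k-1}$, $y_{k+1}$ and $\mathbf{det}(s^k)$ differ from their central values by factors $1+O(\delta)$. The same then holds for $1-e^{-q_k}=\mathbf{det}(s^k)/(y_{k-1}y_{k+1})$. Lemma 3.1 gives $q_k^*=O(1/N)$, whence $q_k=q_k^*+O(\delta/N)$. By (4),

$$y_k=\chi_k\,y_1^k\,\big(1+O(\delta/N)\big),\qquad0\le k\le p+1.\tag{8}$$

Moreover, $y_1/y_1(\mu)$ occurs $2(N-p)$ times as an eigenvalue of $\tilde s$. So Lemma 2.2(i) also gives $y_1=y_1(\mu)(1+O(N^{-1/2}))$.

Put $t_i=y_1^{(i)}/\hat y_1$. By the last estimate and (5),

$$t_i^{p+1}=\frac{\mu_i}{\hat\mu}\big(1+O(N^{-1/2})\big).\tag{9}$$

In particular $t_i^k=O(\mu_i/\hat\mu)$ for $0\le k\le p+1$. Substitute (8) into $\hat y_k=\sum_i\lambda_iy_k^{(i)}$ and divide by $\chi_k\hat y_1^k$. The last condition of Definition 3.3 yields

$$\sum_i\lambda_it_i^k=1+O(1/N),\qquad0\le k\le p+1.\tag{10}$$

The polynomial $R(t)=\prod_{i=0}^p(t-t_i)$ has degree $p+1$, and the absolute values of its coefficients sum to $\prod_i(1+t_i)$. By (10),

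$$0=\sum_i\lambda_iR(t_i)=R(1)+O(1/N)\prod_i(1+t_i).$$

Thus $\prod_i|t_i-1|/(t_i+1)=O(1/N)$, and some $t_i$ is at most $1+O(N^{-1/(p+1)})$. Together with (9) this proves the inequality. The count follows from $-\log(1-t)\le2t$ for $0\le t\le\frac12$. $\square$

**Remark 3.5** The theorem also covers Taylor predictors of degree $p$ issued from the central path, under any smooth reparametrization, provided they land in the neighborhood. Such a predictor lies in $y(\mu)+\mathrm{span}\{y'(\mu),\ldots,\frac{d^p}{d\mu^p}y(\mu)\}$. It is therefore a limit of affine combinations of $p+1$ exact centers, and it suffices to enlarge $\bar\tau$ slightly. By (5), the path of $(D_{p,N})$ is analytic in $\mu^{1/\rho}$ for $\rho=p+1$. So for large $N$ a predictor of order $\rho-1$ from the central path can only be linearly convergent. This complements the requirement of order at least $\rho$ in [15].

## 4 A full NT-step algorithm with extrapolation

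### 4.1 An iteration of the algorithm

Fix $p\ge1$ and $0<\theta\le1/7$, and put

$$\kappa=-\log(1-\theta),\qquad E=150N(7\theta)^{p+1},\qquad\tau=\frac E{96N3^p}.$$

We assume $E\le1/10$. The extrapolation weights are defined by

$$\pi(X):=(1-X)^p\big(1-(1-\theta)X\big)=1-\sum_{i=1}^{p+1}\lambda_iX^i.$$

Since $\pi$ vanishes at $1$ and at $e^\kappa$, and its coefficients alternate in sign,

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_ie^{i\kappa}=1,\qquad\sum_i|\lambda_i|e^{i\kappa}\le2\cdot3^p.\tag{11}$$

Let $\mu_k=(1-\theta)^k\mu^0$, and let $z^{(k)}$ denote a $\mu_k$-feasible triple. By (11), the triple $\sum_i\lambda_iz^{(k-i)}$ satisfies the equations in (2) for $\mu_k$. Computing it requires no linear system. If it is close to the path, we center it. Otherwise we fall back on short steps.

### 4.2 The algorithm

Put $\Delta=\max\{N\mu^0,\|r_b^0\|,\|r_c^0\|\}$ and let $0<\varepsilon<\Delta$. The algorithm is given in Figure 1.

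> **Input:** $\varepsilon$, $p$, $\theta$, and $z^{(0)}=(x^0,y^0,s^0)$ satisfying (F) or (I).
>
> **for** $k=1,2,\ldots,\lceil\theta^{-1}\log(\Delta/\varepsilon)\rceil$ **do**
>
> 1. *Extrapolation.* If $k\ge p+2$, set $z:=\sum_{i=1}^{p+1}\lambda_iz^{(k-i)}$. Accept $z$ if $x,s\in\mathcal K_+$ and $\delta(x,s;\mu_k)\le1/4$.
> 2. *Safeguard.* If no point was accepted, obtain $z$ from $z^{(k-1)}$ by the short steps (N2).
> 3. *Centering.* Repeat the full NT-step with target $\mu_k$, at least once, until $\delta(x,s;\mu_k)\le\tau$. Set $z^{(k)}:=z$.

Figure 1: Full NT-step algorithm with extrapolation.

By (N1) and (N2) the algorithm is well defined. It ends with an $\varepsilon$-solution, meaning that the duality gap and both residual norms are at most $\varepsilon$. By (11), under (F) an accepted point is a prediction of order $p$ with $\bar\tau=1/4$ and $W=1$.

### 4.3 Analysis of the extrapolation step

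#### 4.3.1 Growth and speed of the path

Define $d_x=\mu P(x(\mu))^{-1/2}x'(\mu)$ and $d_s=\mu P(s(\mu))^{-1/2}s'(\mu)$. Differentiating $x=\mu s^{-1}$ gives $d_x+d_s=e$.

**Lemma 4.1** *For $0<\mu,\mu'\le\mu^0/2$,*

$$\mathbf{tr}\big(x(\mu)^{-1}\circ x(\mu')\big)\le12N\max\{1,\mu'/\mu\},\qquad\|d_x\|_F\le10N.$$

*The same bounds hold for $s$.*

**Proof:** Put $x^\circ(\mu)=(1-\nu)x^*+\nu x^0$, and define $s^\circ(\mu)$ likewise. Then $x(\mu)-x^\circ(\mu)$ lies in the null space of $A$, and $s(\mu')-s^\circ(\mu')$ lies in its row space. So

$$x(\mu)^Ts(\mu')=x^\circ(\mu)^Ts(\mu')+x(\mu)^Ts^\circ(\mu')-x^\circ(\mu)^Ts^\circ(\mu').\tag{12}$$

By (1), $x^\circ(\mu)^Ts^\circ(\mu)\le N\mu$. Taking $\mu'=\mu$, as in [1, Lemma 4.8], we get

$$x^\circ(\mu)^Ts(\mu)+x(\mu)^Ts^\circ(\mu)\le2N\mu.\tag{13}$$

Suppose $\mu'\le\mu$. Then $x^\circ(\mu)\preceq(\mu/\mu')x^\circ(\mu')$ and $x^\circ(\mu')\preceq2x^\circ(\mu)$, and similarly for $s^\circ$. Add (12) to the same identity with $\mu$ and $\mu'$ interchanged, drop the nonpositive terms and use (13). This gives

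$$x(\mu)^Ts(\mu')+x(\mu')^Ts(\mu)\le\frac\mu{\mu'}\,2N\mu'+4N\mu=6N\mu.$$

The first bound follows, for either order of $\mu$ and $\mu'$, from $x(\mu)^{-1}=s(\mu)/\mu$.

For the second bound put

$$g_x=\nu P(x(\mu))^{-1/2}(x^0-x^*),\qquad g_s=\nu P(s(\mu))^{-1/2}(s^0-s^*).$$

Since $\nu\le\frac12$, we have $\pm\nu(x^0-x^*)\preceq x^\circ(\mu)$, and similarly for $s$. Lemma 2.1 and (13) give $\|g_x\|_F+\|g_s\|_F\le4N$. Differentiating (2) shows that $d_x-g_x$ and $d_s-g_s$ are orthogonal. Their sum is $e-g_x-g_s$. Hence

$$\|d_x\|_F\le\|g_x\|_F+\|e-g_x-g_s\|_F\le8N+\sqrt{2N}\le10N.$$

The argument for $d_s$ is the same. $\square$

#### 4.3.2 The velocity of a block

Every interior point of a second-order cone can be written uniquely as

$$x=\rho\,[1,\ h^2+\|\omega\|^2,\ \omega],\qquad\rho>0,\ h>0.$$

For a block of $x(\mu)$ these parameters are functions of $\mu$. We define the *velocity* of the block by

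$$\beta=\frac{\mu\rho'}\rho,\qquad\gamma=\frac{\mu h'}h,\qquad\eta=\frac{\mu\omega'}h.$$

Let $V(\mu)$ collect the velocities of all blocks of $x(\mu)$ and $s(\mu)$. The statements below are made for $x$, and they hold for $s$ with the same proofs.

Consider the linear map

$$G_\mu[u,u',\bar u]=\frac1\rho\left[u,\ \frac{u'-2\omega^T\bar u+\|\omega\|^2u}{h^2},\ \frac{\bar u-u\omega}h\right],$$

with $\rho,h,\omega$ evaluated at $\mu$. It sends the block to $e$ and multiplies $\mathbf{det}$ by a positive constant. We apply such a map in each block. Comparing derivatives of $\log\mathbf{det}$ gives

$$\mathbf{tr}(G_\mu g)=\mathbf{tr}(x(\mu)^{-1}\circ g),\qquad\|G_\mu g\|_F=\|g\|_{x(\mu)}.\tag{14}$$

Direct substitution shows that, in each block,

$$G_\mu x(\mu e^t)=B(t)\,\big[1,\ H(t)^2+\|\Omega(t)\|^2,\ \Omega(t)\big],\tag{15}$$

where

$$B(t)=\exp\int_0^t\beta(\mu e^u)\,du,\quad H(t)=\exp\int_0^t\gamma(\mu e^u)\,du,\quad\Omega(t)=\int_0^t\eta(\mu e^u)H(u)\,du.$$

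The derivative of (15) at $t=0$ is $[\beta,\beta+2\gamma,\eta]$. By (14) and Lemma 4.1, every coordinate of $V$ is therefore at most $10N$ in absolute value on $(0,\mu^0/2]$.

**Lemma 4.2** *The total variation of $V$ on $(0,\mu^0/2]$ is bounded by a number that depends only on $n$.*

**Proof:** Fix the block sizes and the number of rows of $A$. There are finitely many choices for given $n$. The path is the unique solution of polynomial equations and inequalities in the data $(A,b,c,r_b^0,r_c^0,\mu^0)$ and $\mu$. By the Tarski-Seidenberg theorem, the zero set of the derivative of a coordinate of $V$ is a fiber, over the data, of one fixed semialgebraic set.

The fibers of a semialgebraic set have a uniformly bounded number of connected components [19, Chapter 3]. So each coordinate of $V$ is monotone on each of a bounded number of intervals that cover $(0,\mu^0/2]$. Since it is bounded by $10N$, the lemma follows. $\square$

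Freezing the velocity in (15) at its value at $\mu$ gives the *model curve* $\xi(t)$, with blocks

$$\xi^j(t)=e^{\beta_jt}\,\big[1,\ e^{2\gamma_jt}+\|\eta_j\|^2\psi_j(t)^2,\ \psi_j(t)\eta_j\big],\qquad\psi_j(t)=\int_0^te^{\gamma_ju}\,du.$$

We call $\mu$ *$(T,\epsilon_0)$-regular* if $\mu e^T\le\mu^0/2$ and the variation of $V$ on $[\mu e^{-T},\mu e^T]$ is at most $\epsilon_0$.

**Lemma 4.3** *Let $T\ge\log(13N)$, $\sigma=\log(13N)/T$ and $0<\epsilon_1\le1/2$. There is an $\epsilon_0>0$, depending only on $n$, $T$ and $\epsilon_1$, such that for every $(T,\epsilon_0)$-regular $\mu$:*

*(i) $\|G_\mu x(\mu e^t)-\xi(t)\|_F\le\epsilon_1$ for $|t|\le T$;*

*(ii) $\beta_j$ and $\beta_j+2\gamma_j$ lie in $[-\sigma,1+\sigma]$ for all $j$;*

*(iii) $\sum_j\|\eta_j\|^2\le97N$.*

**Proof:** On $|t|\le T$, formula (15) is uniformly continuous, in the supremum norm, as a function of velocities bounded by $10N$. This gives (i).

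By (i), (14), Lemma 4.1 and $|\mathbf{tr}(g)|\le\sqrt{2N}\|g\|_F$, we have for $|t|\le T$

$$\sum_j\Big(e^{\beta_jt}+e^{(\beta_j+2\gamma_j)t}+\|\eta_j\|^2e^{\beta_jt}\psi_j(t)^2\Big)=\mathbf{tr}(\xi(t))\le13N\max\{1,e^t\}.$$

All terms on the left are nonnegative. Taking $t=\pm T$ gives (ii).

Since $\sigma\le1$, part (ii) implies $\beta_j/2+\gamma_ju\ge-1/2$ for $0\le u\le1$. Hence $e^{\beta_j}\psi_j(1)^2\ge1/e$. Taking $t=1$ gives $\sum_j\|\eta_j\|^2\le13e^2N\le97N$. $\square$

#### 4.3.3 The extrapolation error

From now on $T=p+\log(13N)$, and $\epsilon_0$ is given by Lemma 4.3 with $\epsilon_1=E/(100\cdot3^p)$. Note that $(p+1)\kappa\le T$. We abbreviate $(T,\epsilon_0)$-regular to *regular*.

**Lemma 4.4** *If $\mu$ is regular, then $\big\|x(\mu)-\sum_i\lambda_ix(\mu e^{i\kappa})\big\|_{x(\mu)}\le E$.*

**Proof:** The functional $f\mapsto f(0)-\sum_i\lambda_if(i\kappa)$ sends $e^{at}$ to

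$$\Pi(a)=\pi(e^{a\kappa})=(1-e^{a\kappa})^p\,(1-e^{(a-1)\kappa}).$$

For $-1\le a\le2$, each of the $p+1$ factors and its first two derivatives are bounded in absolute value by $2\kappa e^{2\kappa}\le3\theta$. Here we use $\theta\le1/7$. Thus on this interval

$$|\Pi^{(l)}(a)|\le(p+1)^l(3\theta)^{p+1},\qquad l=0,1,2.$$

The functional sends a block of the model curve to

$$\big[\Pi(\beta),\ \Pi(\beta+2\gamma)+\|\eta\|^2D_2,\ D_1\eta\big],$$

where

$$D_1=\frac{\Pi(\beta+\gamma)-\Pi(\beta)}\gamma,\qquad D_2=\frac{\Pi(\beta+2\gamma)-2\Pi(\beta+\gamma)+\Pi(\beta)}{\gamma^2}.$$

For $\gamma=0$ these quotients are read as derivatives. By Lemma 4.3(ii) and the mean value theorem, $D_1$ and $D_2$ are values of $\Pi'$ and $\Pi''$ on $[-1,2]$. So the norm of the block is at most

$$(3\theta)^{p+1}\Big(2+\sqrt2(p+1)\|\eta\|+(p+1)^2\|\eta\|^2\Big)\le(3\theta)^{p+1}\Big(3+\tfrac32(p+1)^2\|\eta\|^2\Big).$$

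Sum over the blocks, using Lemma 4.3(iii) and $(p+1)^23^{p+1}\le7^{p+1}$. The result is at most $147N(7\theta)^{p+1}$.

By (11) and Lemma 4.3(i), replacing the model curve by $G_\mu x(\mu e^t)$ adds at most $2\cdot3^p\epsilon_1=3N(7\theta)^{p+1}$. Now (14) gives the lemma. $\square$

**Lemma 4.5** *If $\mu_k$ is regular, then iteration $k$ accepts the extrapolated point, and this point has proximity at most $\frac52E$.*

**Proof:** Regularity implies $k\ge p+2$. So the points $z^{(k-i)}$ that are used have proximity at most $\tau$. By Lemma 2.2(i),

$$\pm\big(x^{(k-i)}-x(\mu_{k-i})\big)\preceq4\tau\,x(\mu_{k-i}).$$

By Lemmas 2.1 and 4.1, this difference has norm at most $48N\tau e^{i\kappa}$ in the local norm at $x(\mu_k)$. By (11), these errors contribute at most $96N3^p\tau=E$ to the extrapolated point.

Together with Lemma 4.4, the extrapolated $x$ is within $2E$ of $x(\mu_k)$ in the local norm. The same holds for $s$. Lemma 2.2(ii) shows that both are interior points and that $\delta\le2E/(1-2E)\le\frac52E\le\frac14$. $\square$

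**Lemma 4.6** *The number of indices $k\ge1$ for which $\mu_k$ is not regular is bounded in terms of $n$, $p$ and $\theta$ only.*

**Proof:** At most $(T+\log2)/\kappa$ indices violate $\mu_ke^T\le\mu^0/2$. Every point lies in at most $1+2T/\kappa$ of the windows $[\mu_ke^{-T},\mu_ke^T]$. So at most $(1+2T/\kappa)\mathcal V/\epsilon_0$ of the remaining windows have variation above $\epsilon_0$, where $\mathcal V$ is the bound of Lemma 4.2. $\square$

### 4.4 Iteration bound

**Theorem 4.7** *Assume (F) or (I).*

*(i) Let $p\ge1$ and $\theta=\frac17(1500N)^{-1/(p+1)}$. The algorithm finds an $\varepsilon$-solution after at most*

$$7(1500N)^{1/(p+1)}\log\frac\Delta\varepsilon+1$$

*barrier updates. There is a number $C(n,p)$, depending only on $n$ and $p$, such that all but $C(n,p)$ of the iterations consist of one extrapolation and at most $\lceil\log_2\log_4(960N3^p)\rceil$ full NT-steps.*

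*(ii) Let $p=14+\lceil2\log_2N\rceil$ and $\theta=1/42$. The algorithm finds an $\varepsilon$-solution after at most*

$$42\log\frac\Delta\varepsilon+C(n)$$

*full NT-steps, where $C(n)$ depends only on $n$. The number of steps is also $O(\sqrt N\,(1+\log(\Delta/\varepsilon)))$ under (F) and $O(N(1+\log(\Delta/\varepsilon)))$ under (I).*

**Proof:** In (i) we have $E=1/10$ and $\tau=1/(960N3^p)$. By Lemmas 4.5 and 4.6, all but a bounded number of iterations accept the extrapolated point. By (N1), $l$ centering steps then reduce the proximity to at most $4^{-2^l}$. This proves (i).

In (ii) we have $E=150N6^{-(p+1)}$ and

$$\frac{(\frac52E)^2}\tau=600N3^pE=\frac{30000N^2}{2^{p+1}}\le1.$$

In particular $E\le1/10$. By Lemma 4.5 and (N1), an iteration with regular $\mu_k$ uses exactly one NT-step.

Any other iteration uses at most $O(\sqrt N)$ short steps under (F), or $O(N)$ under (I), followed by $O(\log\log(1/\tau))=O(\log p)$ centering steps. Lemma 4.6 bounds the number of such iterations in terms of $n$. This gives the first bound. Charging every iteration the larger cost gives the others. $\square$

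For fixed $p$, Theorems 3.4 and 4.7(i) show that the worst-case number of barrier updates per digit has order exactly $N^{1/(p+1)}$ within the class of Definition 3.3. Theorem 4.7(ii) shows that the factors $\sqrt N$ and $N$ of [1] can be confined to a number of iterations that does not grow with the accuracy.

The analysis also explains the constant $\frac12$ in Theorem 3.2. For single steps from the central path at small $\mu$, no problem is worse than $(D_{1,N})$ to leading order in $N$.

**Proposition 4.8** *Let $N\ge2$ and consider the full NT-step from the $\mu$-center with target $(1-\theta)\mu$, where $0<\theta<1$. If $\theta<2/(2+\sqrt{N-1})$, then on every problem satisfying (F) this step is strictly feasible for all sufficiently small $\mu$. If $\theta\ge2/(1+\sqrt N)$, then on $(D_{1,N})$ it is never strictly feasible.*

**Proof:** On $(D_{1,N})$ the step has $y_1^+=(1-\theta/2)y_1$. The proof of Theorem 3.2 shows that strict feasibility requires $1-\theta/2>\sqrt N\theta/2$. This gives the second claim.

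In general the step equals $-\theta\mu\,(x'(\mu),y'(\mu),s'(\mu))$. It is strictly feasible when all eigenvalues of $d_x$ and $d_s=e-d_x$ are below $1/\theta$. Let $a_j\pm r_j$, with $r_j\ge0$, be the eigenvalues of the block $d_x^j$. Under (F) the vectors $d_x$ and $d_s$ are orthogonal, so $\sum_j(a_j(1-a_j)-r_j^2)=0$. Hence

$$r_j^2\le a_j(1-a_j)+\frac{N-1}4.$$

By (14), $a_j=\beta_j+\gamma_j$. By Lemma 4.2, $V$ converges as $\mu\to0$. Applying Lemma 4.3(ii) with arbitrarily large $T$ shows that the limit of $a_j$ lies in $[0,1]$.

For $\frac12\le a\le1$ and $N\ge2$ one has

$$a(1-a)+\frac{N-1}4\le\Big(1-a+\tfrac12\sqrt{N-1}\Big)^2.$$

By the symmetry $a\leftrightarrow1-a$, the upper limit of $\max\{a_j,1-a_j\}+r_j$ is therefore at most $1+\frac12\sqrt{N-1}$. This proves the first claim. $\square$

## 5 Concluding remarks

At high accuracy, the question raised in [1] has a two-part answer. Dynamic barrier updates cannot lower the worst-case order $\sqrt N\log(1/\varepsilon)$ of feasible NT-steps of length at most one. Extrapolation from earlier iterates can. Each additional point lowers the exponent of $N$ by an exactly known amount, and $O(\log N)$ points remove the dependence on $N$ from the cost per digit.

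The results have limits. We have not estimated $C(n)$, and Theorem 4.7 does not improve the polynomial bounds of [1] at moderate accuracy. For fixed $p$ the bounds match in the number of barrier updates, while our algorithm spends a further factor $O(\log\log N)$ on centering. The lower bounds are proved for feasible methods, and Theorem 3.4 says nothing about predictions into wide neighborhoods. Proposition 4.8 concerns single steps, so the best constant for the complete method without extrapolation remains undetermined.

Our upper bound relies on the fact that the model curve of a second-order cone involves only three exponents, whatever the dimension of the cone. A semidefinite block can involve many more. Whether the cost per digit can be made independent of the rank in that case is left open.
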